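# The Worst-Case Size of Self-Normalized Tests in (Quantile, Expected Shortfall) Regressions with Time-Varying Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoga and Schulz (2025) test hypotheses in quantile and expected shortfall regressions by self-normalizing with expanding-window estimates. They require every matrix in the sandwich variance to be stable over time. For mixing data, we determine how large the asymptotic size can become when these matrices vary deterministically. Suppose only the long-run variance of the scores is stable, which in quantile regressions leaves the volatility path free. Then, as the nominal level $\nu$ tends to zero, the worst-case size of either test is $\nu^{\kappa}$ up to powers of $L=\log(1/\nu)$, for any fixed number of regressors and restrictions. The exponent is below one for every positive Lipschitz weighting of the windows. For the usual weights and vanishing trimming it tends to $0.7916\ldots$, a constant given by the Airy function. The expected shortfall test of one restriction is more fragile. Over independent observations with identically distributed regressors, its worst-case size is $\exp\{-\Theta(\sqrt{L\log L})\}$. Without any stability, both tests have worst-case size one.

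## 1 Motivation

Quantile regressions (QR) and expected shortfall (ES) regressions are routinely fitted to long macroeconomic and financial samples. Inference is difficult because the asymptotic variance involves both conditional densities and long-run variances. Hoga and Schulz (2025), henceforth HS, avoid estimating either. Following Shao (2010) and Zhou and Shao (2013), they divide by a self-normalizer computed from estimates on expanding windows.

HS allow heterogeneous data, but their assumptions force the "bread" and "meat" matrices to have the same limits on every window. This excludes lasting shifts in volatility. Such shifts are a natural concern in their applications, which span the Great Depression and the Great Moderation. We ask how far the stability assumptions can be relaxed.

It is known that self-normalized statistics, including that of Kiefer, Vogelsang and Bunzel (2000), are not pivotal under nonstationarity. The closest results are those of Demetrescu, Hanck and Kruse (2016) and Casini (2024), who derive non-pivotal limits for fixed-$b$ statistics. Zhao and Li (2013) and Rho and Shao (2015) add a wild bootstrap. Heinrichs and Dette (2021) and Heinrichs and Mies (2026) construct different statistics for changes in a mean. Worst cases over heterogeneous variances have been studied for other tests by Bakirov and Székely (2006), Ibragimov and Müller (2010) and Pötscher and Preinerstorfer (2021). These results do not bound the size of tests based on recursive quantile estimates.

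Quantiles also raise a different problem from means. Volatility leaves the signs of the QR errors unchanged, so it does not affect the meat. It changes the bread, which differs from window to window. As we show, a mild upward trend in volatility already causes over-rejection.

Our main contribution is a pair of matching upper and lower bounds. With stable meat and arbitrary bread, the worst-case size at small nominal levels $\nu$ is $\nu^\kappa$ up to logarithmic factors, where $\kappa<1$ solves a one-dimensional variational problem. For QR, a single increasing volatility path with independent errors attains this rate. Covariate-dependent volatility, serial dependence and joint hypotheses do not make the exponent worse. With the weights of HS and little trimming, confidence intervals at small levels must be widened by about 26%, and this is enough.

Our second contribution concerns the two-step ES estimator of HS, whose limit contains a term from the first-step QR. When the tails of the errors also change over time, this term can offset most of the variation that the self-normalizer is meant to detect. The worst-case size then still tends to zero with $\nu$, but more slowly than any power of $\nu$. We find the exact order of its logarithm.

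The proofs use classical tools for Gaussian small-ball probabilities; see Li and Shao (2001). For a fixed weight function, the decay rate of weighted $L^2$ small-ball probabilities is well known. Here the weight is chosen adversarially, may be matrix-valued, and may depend on the level.

Section 2 treats QR and Section 3 treats ES regressions. Section 4 gives bounds at fixed significance levels, and Section 5 concludes. All proofs are in the Appendix.

## 2 Quantile Regressions

### 2.1 The Linear Quantile Regression Model

We observe $(Y_t,X_t')'$, $t=1,\dots,n$, with $X_t\in\mathbb R^k$. The law of the sample may depend on $n$, so the data form a triangular array. For fixed $\tau\in(0,1)$,
$$Y_t=X_t'\alpha_0+\varepsilon_t,\qquad \mathbb P\{\varepsilon_t\le0\mid X_t\}=\tau .$$
Put $\psi(u)=\tau-1_{\{u\le0\}}$ and $\rho_\tau(u)=u\psi(u)$. Let $\hat\alpha(s)$ minimize $\sum_{t\le ns}\rho_\tau(Y_t-X_t'\alpha)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2[0,1]$. A dot denotes a derivative.

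**Assumption 1 (Conditional Density).** For some $d_0>0$, the law of $\varepsilon_t$ given $X_t$ has a density $f_t$ on $[-d_0,d_0]$. It is bounded and Lipschitz, uniformly in $t$, $n$ and $X_t$.

**Assumption 2 (Serial Dependence and Moments).** For some $r>2$, uniformly in $n$, the sequence $(\varepsilon_t,X_t')'$ is $\alpha$-mixing of size $-r/(r-2)$ and $\mathbb E|X_t|^{2r}$ is bounded.

**Assumption 3 (Heterogeneity).** For each $s\in[0,1]$, the limits
$$J(s)=\lim_{n\to\infty}\frac1n\operatorname{Var}\Big(\sum_{t\le ns}\psi(\varepsilon_t)X_t\Big),\qquad D(s)=\lim_{n\to\infty}\frac1n\sum_{t\le ns}\mathbb E[f_t(0)X_tX_t']$$
exist. The matrices $D(s)$ and $J(s)-J(u)$ are positive definite for $0\le u<s\le 1$.

The first two assumptions are array versions of those in HS. Their heterogeneity assumption amounts to $J(s)=sJ(1)$ and $D(s)=sD(1)$. Throughout, $\epsilon\in(0,1)$ is a fixed trimming fraction.

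**Proposition 1.** *Under Assumptions 1–3, $\sqrt n\,[\hat\alpha(s)-\alpha_0]$ converges weakly to $D(s)^{-1}M(s)$ in the uniform norm on $[\epsilon,1]$. Here $M$ is a continuous centered Gaussian process with independent increments and variance $J(s)$.*

**Proof:** See Appendix E.

**Example 1.** Let $Y_t=X_t'\alpha_0+\sigma_te_t$. Here $(X_t,e_t)$ is stationary, $e_t$ has conditional $\tau$-quantile zero, and $\sigma_t>0$ is a function of $(t,n,X_t)$. Since $\psi(\varepsilon_t)=\psi(e_t)$, we have $J(s)=sJ(1)$ whatever the volatility. If $\sigma_t=\sigma(t/n)$, then $D(s)$ is proportional to $y(s)=\int_0^s\sigma(u)^{-1}du$. Each coordinate of the limit is then a multiple of $W(s)/y(s)$, with $W$ a standard Brownian motion.

### 2.2 The Worst-Case Size in QR

Fix an $\ell\times k$ matrix $A$ of rank $\ell$ and a Lipschitz weight $\omega:[\epsilon,1]\to(0,\infty)$. With $\theta_n(s)=\sqrt nA[\hat\alpha(s)-\alpha_0]$, the statistic for a true hypothesis on $A\alpha_0$ is
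$$\mathcal T_n=\theta_n(1)'\Big\{\frac1n\sum_{j=\lfloor n\epsilon\rfloor+1}^n\omega^2(\tfrac jn)\,[\theta_n(\tfrac jn)-\theta_n(1)][\theta_n(\tfrac jn)-\theta_n(1)]'\Big\}^{-1}\theta_n(1).$$
HS use $\omega(s)=s$. If $\theta$ is the weak limit of $\theta_n$, then $\mathcal T_n$ converges in law to
$$\mathcal T(\theta)=\theta(1)'S^{-1}\theta(1),\qquad S=\int_\epsilon^1\omega^2(s)[\theta(s)-\theta(1)][\theta(s)-\theta(1)]'\,ds .$$
The test rejects if $\mathcal T_n>c_\nu^2$. Here $c_\nu^2$ is the $(1-\nu)$-quantile of $\mathcal T(\theta)$ in the stable case $\theta(s)=W_\ell(s)/s$, with $W_\ell$ an $\ell$-variate standard Brownian motion.

For a class $\mathcal C$ of arrays, define
$$P_{\mathcal C}(c)=\sup_{\mathcal C}\ \limsup_{n\to\infty}\ \mathbb P\{\mathcal T_n>c^2\}.$$
The worst-case size is $P_{\mathcal C}(c_\nu)$. Thus $n\to\infty$ is always taken first.

Let $\mathcal Q$ be the class of arrays that satisfy Assumptions 1–3 with $J(s)=sJ(1)$. Let $\mathcal Y$ be the set of absolutely continuous $y:[0,1]\to[0,\infty)$ with $y(0)=0$ and $\|\dot y\|<\infty$. Put
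$$\Lambda=\inf_{y\in\mathcal Y\setminus\{0\}}\ \|\dot y\|\int_\epsilon^1\frac{\omega(s)}{y(s)}\,ds,\qquad \Lambda_0=\int_\epsilon^1\frac{\omega(s)}s\,ds,\qquad \kappa=\frac{\Lambda}{\Lambda_0}.$$

**Theorem 1.** *For all $k$, $A$, $\epsilon$ and $\omega$ as above, $0<\kappa<1$ and*
$$\log P_{\mathcal Q}(c)=-\tfrac12\Lambda c+O(\log c)\qquad(c\to\infty),\tag{1}$$
$$\log P_{\mathcal Q}(c_\nu)=\kappa\log\nu+O\big(\log\log(1/\nu)\big)\qquad(\nu\to0).\tag{2}$$
*Both relations also hold for one particular array from Example 1. It has i.i.d. $(X_t,e_t)$ and a nondecreasing deterministic volatility.*

**Proof:** See Appendix A.

Because $\kappa<1$ for every $\omega$, no such reweighting of the windows keeps the size within a constant multiple of $\nu$. The next result evaluates the exponent for the weights of HS. Let $-a_1=-1.01879\ldots$ be the largest zero of $\operatorname{Ai}'$, where $\operatorname{Ai}$ is the Airy function.

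**Theorem 2.** *Let $\omega(s)=s$. Then $\kappa=\kappa(\epsilon)$ is nondecreasing in $\epsilon$,*
$$\sqrt\epsilon\le\kappa(\epsilon)\le\frac{2\log(2-\epsilon)}{\sqrt3\,(1-\epsilon)},\qquad\text{and}\qquad\lim_{\epsilon\downarrow0}\kappa(\epsilon)=4\Big(\frac{a_1}3\Big)^{3/2}=0.7916\ldots$$

**Proof:** See Appendix A.

For the choices in the simulations of HS, this gives $0.79<\kappa(0.1)<0.83$ and $0.79<\kappa(0.25)<0.87$.

**Corollary 1.** *Let $\bar c_\nu=\inf\{c:P_{\mathcal Q}(c)\le\nu\}$. Then $\bar c_\nu/c_\nu\to1/\kappa$ as $\nu\to0$.*

**Proof:** See Appendix A.

The length of a confidence interval is proportional to $c$. So the stability of the bread can be dropped entirely, and at small levels the exact price is the factor $1/\kappa$. For the weights of HS, it tends to $1.263\ldots$ as $\epsilon\downarrow0$.

## 3 Expected Shortfall Regressions

### 3.1 The Linear ES Regression Model

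Suppose in addition that
$$Y_t=X_t'\beta_0+\xi_t,\qquad\mathbb E[1_{\{\varepsilon_t>0\}}\xi_t\mid X_t]=0 .$$
The estimator $\hat\beta(s)$ of HS minimizes $\sum_{t\le ns}1_{\{Y_t>X_t'\hat\alpha(s)\}}(Y_t-X_t'\beta)^2$.

**Assumption 3\* (Heterogeneity).** Assumption 3 holds, and $\mathbb E|X_t|^{3r}$ and $\mathbb E|\xi_tX_t|^r$ are uniformly bounded. For each $s$, the limits
$$\Sigma(s)=\begin{pmatrix}J(s)&J_\times(s)\\J_\times(s)'&J_*(s)\end{pmatrix}=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{t\le ns}\begin{pmatrix}\psi(\varepsilon_t)X_t\\1_{\{\varepsilon_t>0\}}\xi_tX_t\end{pmatrix},$$
$$D_*(s)=\lim_{n\to\infty}\frac1n\sum_{t\le ns}\mathbb E[X_tX_t'],\qquad K(s)=\lim_{n\to\infty}\frac1n\sum_{t\le ns}\mathbb E[X_t'(\beta_0-\alpha_0)f_t(0)X_tX_t']$$
exist. The matrices $D_*(s)$ and $\Sigma(s)-\Sigma(u)$ are positive definite for $0\le u<s\le1$.

**Proposition 2.** *Under Assumptions 1, 2 and 3\*, $\sqrt n\,[\hat\beta(s)-\beta_0]$ converges weakly, in the uniform norm on $[\epsilon,1]$, to*
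$$(1-\tau)^{-1}D_*(s)^{-1}\{M_*(s)+K(s)D(s)^{-1}M(s)\}.\tag{3}$$
*Here $(M',M_*')'$ is a continuous centered Gaussian process with independent increments and variance $\Sigma(s)$.*

**Proof:** See Appendix E.

HS define $K$ with $\xi_t-\varepsilon_t=X_t'(\alpha_0-\beta_0)$, which is negative. Their positive definiteness condition and variance formula should be read with the sign used here. This does not affect their test.

### 3.2 The Worst-Case Size in ES Regressions

Define $\mathcal T_n$ and $P_{\mathcal C}$ as before, now with $\theta_n(s)=\sqrt nA[\hat\beta(s)-\beta_0]$. We consider two classes of arrays satisfying Assumptions 1, 2 and 3\*.

- The class $\mathcal E_1$ has stable meat: $\Sigma(s)=s\Sigma(1)$.
- The class $\mathcal E_2$ has $J(s)=sJ(1)$, $D_*(s)=sD_*(1)$ and $J_\times(s)=0$.

The conditions defining $\mathcal E_2$ hold whenever the observations are independent and the regressors are identically distributed.

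**Theorem 3.**

*(i) For all $k$, $A$, $\epsilon$ and $\omega$, relations (1) and (2) hold with $\mathcal E_1$ in place of $\mathcal Q$.*

*(ii) Let $\ell=1$. There is $C=C(\epsilon,\omega,k)$ such that, for all large $c$,*
$$\exp\{-C\sqrt{c\log c}\}\le P_{\mathcal E_2}(c)\le\exp\{-C^{-1}\sqrt{c\log c}\}.$$
*The lower bound holds already for independent, bounded observations with i.i.d. regressors. With $L=\log(1/\nu)\to\infty$, the worst-case size is therefore $\exp\{-\Theta(\sqrt{L\log L})\}$. The smallest valid $c$ is of order $L^2/\log L$, whereas $c_\nu$ is of order $L$.*

**Proof:** See Appendix B.

So no constant inflation of the critical values makes the ES test valid over $\mathcal E_2$ at all levels. The arrays behind the lower bound become more erratic as $\nu$ decreases. Brief episodes of high tail variance turn $M_*$ into a staircase. Between the episodes, changes in the density at the quantile turn the first-step coefficient $K(s)D(s)^{-1}$ in (3) into a sawtooth. The staircase and the sawtooth can add up to nearly a straight line. The recursive estimates are then almost constant at a wrong value.

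Some stability is indispensable, as the next example shows.

**Proposition 3.** *Over all arrays satisfying Assumptions 1–3, the QR test has worst-case size one for every critical value. The same holds for the ES test under Assumptions 1, 2 and 3\*.*

**Proof:** See Appendix B.

## 4 Fixed Significance Levels

Theorems 1 and 3 concern small $\nu$. The following bounds apply at fixed levels. For $\eta\in[0,1)$, consider Example 1 with
$$\sigma_\eta(s)=1/(1+\eta-2\eta s).$$

**Proposition 4.** *Let $\ell=1$.*

*(i) For every $\nu\in(0,1)$, $\epsilon$ and $\omega$, the QR test has asymptotic rejection probability above $\nu$ under $\sigma_\eta$ for all sufficiently small $\eta>0$.*

*(ii) Let $\omega(s)=s$ and $z^{-2}=c^{-2}+\epsilon^3/3$. If $z^2>30$, then*
$$\max\{P_{\mathcal Q}(c),P_{\mathcal E_1}(c)\}\le1-\sqrt{\frac{z^2-5}{z^2+19}} .$$

*(iii) Let $\omega(s)=s$ and $\nu=5\%$. The worst-case size over $\mathcal Q$ is below 22% for all $\epsilon\le0.1$. It is above 8% for all sufficiently small $\epsilon$.*

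**Proof:** See Appendix C.

We do not claim that either number in (iii) is sharp.

## 5 Conclusion

The stability assumptions of HS play different roles. If the meat is stable, the bread may vary freely, and at small levels the exact cost is a factor $1/\kappa$ in the length of confidence intervals. For QR this covers deterministic volatility paths. For the two-step ES estimator, changing tails make the required factor unbounded as the level decreases, even for independent observations. If all matrices may vary, no critical value is valid.

We have not determined the exact worst case at 5%. Nor do we cover nonstationary volatility that responds to past errors.

# Appendix

Below, $W$ is a standard Brownian motion and $B(s)=W(s)-sW(1)$. Both are scalar unless stated otherwise. The variable $Z$ is standard normal and independent of $B$. Functions defined on $[\epsilon,1]$ are extended by zero. In Appendices A–D, $C$ is a constant that depends only on $(\epsilon,\omega,k)$ and may change between occurrences.

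For the limits $\theta$ from Propositions 1 and 2, the values at any $\ell+1$ distinct times have a nondegenerate Gaussian law. Hence $S$ is almost surely invertible. All limit points of $\mathbb P\{\mathcal T_n>c^2\}$ therefore lie between $\mathbb P\{\mathcal T(\theta)>c^2\}$ and $\mathbb P\{\mathcal T(\theta)\ge c^2\}$. Our upper bounds are continuous in $c$, so it suffices to bound the former probability.

The lower bounds use two further facts.

- $\mathcal T(\theta)$ is scale invariant, and it is at least the statistic formed from the first coordinate of $\theta$.
- If scalar processes $\theta_i$ converge to $\theta$ almost surely, in $L^2[\epsilon,1]$ and at $s=1$, then Fatou's lemma gives
$$\liminf_i\mathbb P\{\mathcal T(\theta_i)>c^2\}\ge\mathbb P\{\mathcal T(\theta)>c^2\}.\tag{4}$$

For bounded $q\ge0$, the Fredholm determinant of the covariance operator of $qB$ is
$$\Delta(q)=1+\sum_{j\ge1}e_j(q),\qquad e_j(q)=\int_{0<u_1<\dots<u_j<1}u_1(u_2-u_1)\cdots(1-u_j)\prod_{i=1}^jq^2(u_i)\,du .$$
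It increases with $q$, and $\mathbb Ee^{-\|qB\|^2/2}=\Delta(q)^{-1/2}$. Picard iteration shows that $\Delta(q)=\phi(1)$, where $\ddot\phi=q^2\phi$, $\phi(0)=0$ and $\dot\phi(0)=1$. We also use the formula of Craig (1991):
$$\mathbb P\{Z^2>x\}=\frac2\pi\int_0^{\pi/2}e^{-x/(2\sin^2\vartheta)}\,d\vartheta,\qquad x\ge0.\tag{5}$$

## A Proofs of Theorems 1–2 and Corollary 1

We need four lemmas, which are proved in Appendix D. The first three are versions of standard Gaussian estimates. The fourth makes the upper bound uniform over the bread.

**Lemma 1.** *Let $q\ge0$ be bounded and vanish on $[0,\epsilon)$.*

*(i) $\Delta(q)\ge\{\epsilon/(1+\sup q)\}^{1/2}\exp(\int q)$.*

*(ii) If $\log q$ is $\lambda$-Lipschitz on $[\epsilon,1]$, then $\Delta(q)\le\exp(\lambda+\int q)$.*

*(iii) Let $W$ be $d$-variate and let $b:[0,1]\to\mathbb R^d$ satisfy $|b|=q$. The covariance operator $\Gamma$ of $b'B$, or of $b'W$, satisfies $\det(I+\Gamma)\ge\Delta(q)$.*

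**Lemma 2.** *Let $\mathsf A:\mathsf H\to L^2[0,1]$ be a Hilbert–Schmidt operator, and let $G$ be centered Gaussian with covariance $\mathsf A\mathsf A^*$. Let $f\in L^2[0,1]$ and $z\ge1$, and suppose $\mathbb P\{\|G-f\|<1/z\}>0$. Then there are $\mu\ge1$ and $x\in\mathsf H$ with*
$$\frac{\|x\|_{\mathsf H}^2}\mu+\|\mathsf Ax-f\|^2\le\frac1{z^2},\qquad\mathbb P\{\|G-f\|<1/z\}\le2\det(I+\mu\mathsf A^*\mathsf A)^{-1/2}.$$

**Lemma 3.** *Let $y\in\mathcal Y$ be Lipschitz and positive on $[\epsilon,1]$, with $y(1)=1$. Put $q=\|\dot y\|\omega/y$. Then, for all $c>0$,*
$$\mathbb P\{\mathcal T(W/y)>c^2\}\ge\|\dot y\|^{-1}\,\mathbb P\{Z^2>c^2\|qB\|^2\}.$$
*As $c\to\infty$, the right-hand side is at least $\exp\{-\frac c2\int q-O(\log c)\}$.*

**Lemma 4.** *(i) The infimum $\Lambda$ is positive. It is attained by a concave, nondecreasing, Lipschitz $y_*$ with $\|\dot y_*\|=1$.*

*(ii) Let $C_0=2\max\omega/y_*(\epsilon)$ and $z\ge2$. Let $y\in\mathcal Y$ and $\delta\ge0$ satisfy $\|\dot y\|\le1/z$ and $\|\delta\|\le1/z$. Let $q\ge0$ be bounded, and suppose that at each point of $[\epsilon,1]$ either $qy\ge\omega-\delta$ or $q\ge C_0z$. Then $\Delta(q)\ge z^{-C}e^{\Lambda z}$.*

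**Proof of Theorem 1.** Lemma 4(i) gives $\kappa>0$. For $y_\eta(s)=s+\eta s(1-s)$ we have $\|\dot y_\eta\|^2=1+\eta^2/3$, while $\int_\epsilon^1\omega/y_\eta$ has a negative derivative at $\eta=0$. Hence $\kappa<1$.

*Step 1: the nominal level.* We show that
$$\log\nu=-\tfrac12\Lambda_0c_\nu+O(\log c_\nu).\tag{6}$$
The inequality "$\ge$" is Lemma 3 with $y(s)=s$.

For the converse, put $q(s)=\omega(s)/s$. In the stable case, $\theta(1)$ is independent of $S$. By rotation invariance, $\mathcal T(\theta)$ has the law of a ratio $\chi^2_\ell/R$ of independent variables. Here $R=1/(S^{-1})_{11}$ is the squared distance of $qB_1$ from the span of $qB_2,\dots,qB_\ell$, for independent bridges $B_i$.

Given $B_2,\dots,B_\ell$, the variable $R$ is the squared norm of the projection of $qB_1$ on a subspace of codimension $\ell-1$. Eigenvalue interlacing gives
$$\mathbb Ee^{-z^2R/2}\le(1+Cz^2)^{(\ell-1)/2}\Delta(zq)^{-1/2}.$$
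Take $z=c-1$. Markov's inequality and Lemma 1(i) yield, for large $c$,
$$\mathbb P\{\chi_\ell^2>c^2R\}\le(1-z^2/c^2)^{-\ell/2}\,\mathbb Ee^{-z^2R/2}\le c^Ce^{-\Lambda_0c/2}.$$
This proves (6). Since (1) and (6) imply (2), it remains to prove (1).

*Step 2: the lower bound.* In Example 1, take bounded i.i.d. $X_t$ with $\mathbb E[X_tX_t']$ positive definite. Take i.i.d. normal $e_t$ with $\tau$-quantile zero, independent of the regressors. Set
$$\sigma_t^{-1}=n\{y_*(t/n)-y_*((t-1)/n)\}+1/n .$$
This sequence is positive, bounded and nonincreasing. The array belongs to $\mathcal Q$, and $D(s)$ is proportional to $y_*(s)$. Apply Lemma 3 with $y=y_*/y_*(1)$. Then $q=\omega/y_*$ and $\int q=\Lambda$, which gives "$\ge$" in (1).

*Step 3: reduction to finitely many small-ball events.* For any array in $\mathcal Q$, we can write $\theta(s)=H(s)'W(s)$. Here $W$ is $d$-variate with $d\le2k$, and $H$ is a continuous deterministic $d\times\ell$ matrix function. We use nothing else about $\theta$.

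For $a\in\mathbb R^\ell$, put
$$b_a=Ha,\qquad h_a=\min\{1,c^2/|b_a|\}.$$
If $\mathcal T(\theta)>c^2$, then $a=S^{-1}\theta(1)/\mathcal T(\theta)$ satisfies $a'\theta(1)=1$ and $a'Sa<c^{-2}$. Since $h_a\le1$, this implies
$$\|\omega(h_ab_a'W-h_a)\|<1/c.\tag{7}$$

The coordinates of $(h_ab_a,h_a)$ are bounded by $c^2$. Let $g$ be a coordinate of $(b_a,1)$. Whether $u<h_a(s)g(s)$ is determined by the signs of
$$u,\qquad g(s),\qquad g(s)-u,\qquad|b_a(s)|^2-c^4,\qquad c^4g^2(s)-u^2|b_a(s)|^2 .$$
Each is a polynomial of degree at most two in $a$. As a function of $(s,u)$, each thus ranges over a vector space of dimension at most $(\ell+1)^2$.

Consequently, each coordinate ranges over a VC-subgraph class whose index is bounded in terms of $\ell$. The $L^2$ covering numbers of such a class are bounded by a polynomial in the ratio of envelope to radius, and the polynomial depends only on the index (van der Vaart and Wellner, 1996, Lemmas 2.6.15–2.6.18 and Theorem 2.6.7). So there is a deterministic set of at most $c^C$ vectors $a$ for which the functions $(h_ab_a,h_a)$ form a $c^{-4}$-net of the whole family.

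The event $\sup|W|>c$ has probability at most $Ce^{-c^2/C}$. Outside it, moving to the nearest element of the net changes the left-hand side of (7) by at most $Cc^{-3}$. With $z=c-1$, we obtain for large $c$
$$\mathbb P\{\mathcal T(\theta)>c^2\}\le Ce^{-c^2/C}+c^C\sup_a\mathbb P\{\|\omega h_a(b_a'W-1)\|<1/z\}.\tag{8}$$

*Step 4: the upper bound.* Fix an $a$ for which the last probability is positive, and drop the subscript. Apply Lemma 2 with the Cameron–Martin space of $W$, $\mathsf Ax=\omega hb'x$ and $f=\omega h$. We obtain $\mu\ge1$ and a path $x$ with $x(0)=0$. Put
$$q=\sqrt\mu\,\omega h|b|,\qquad y=|x|/\sqrt\mu,\qquad\delta=\omega h\,|b'x-1| .$$
Then $\|\dot y\|\le1/z$ and $\|\delta\|\le1/z$. Where $h=1$, we have $qy\ge\omega b'x\ge\omega-\delta$. Where $h<1$, we have $q\ge c^2\min\omega\ge C_0z$ for large $c$.

By Lemmas 2, 1(iii) and 4(ii), the probability is at most $2\Delta(q)^{-1/2}\le c^Ce^{-\Lambda c/2}$. This bound does not depend on $a$ or $H$. Inserting it in (8) proves "$\le$" in (1). ∎

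**Proof of Theorem 2.** Define $\kappa(0)$ by the same formula with $\epsilon=0$. Replacing $\dot y$ by the decreasing rearrangement of $|\dot y|$ preserves $\|\dot y\|$ and does not decrease $y$. So
$$\kappa(\epsilon)=\inf\ \frac{\|\dot y\|}{1-\epsilon}\int_\epsilon^1\frac s{y(s)}\,ds,$$
where the infimum may be restricted to concave $y$. For such $y$, the ratio $s/y(s)$ is nondecreasing. Hence $\kappa(\epsilon)$ is nondecreasing, and
$$\kappa(0)\le\kappa(\epsilon)\le\kappa(0)/(1-\epsilon).$$
The inequality $y(s)\le\|\dot y\|\sqrt s$ gives $\kappa(\epsilon)\ge\sqrt\epsilon$. The choice $y(s)=s(2-s)$ gives the stated upper bound.

It remains to compute $\kappa(0)$. Let $s_1=a_1\operatorname{Ai}(-a_1)^2$, and define $y_0$ on $[0,s_1]$ parametrically by
$$s=\operatorname{Ai}'(x)^2-x\operatorname{Ai}(x)^2,\qquad y_0=\operatorname{Ai}(x)^2,\qquad -a_1\le x\le\infty .$$
From $\operatorname{Ai}''=x\operatorname{Ai}$ we get $ds/dx=-\operatorname{Ai}^2$, and then
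$$\dot y_0=-2\operatorname{Ai}'/\operatorname{Ai},\qquad\ddot y_0=-2s/y_0^2,\qquad\dot y_0(s_1)=0 .$$
An antiderivative of $\operatorname{Ai}'^2$ is $(x\operatorname{Ai}'^2-x^2\operatorname{Ai}^2+2\operatorname{Ai}\operatorname{Ai}')/3$. Therefore
$$E:=\int_0^{s_1}\dot y_0^2\,ds=4\int_{-a_1}^\infty\operatorname{Ai}'(x)^2\,dx=\tfrac43a_1s_1 .$$

Let $y\ge0$ on $[0,s_1]$ satisfy $y(0)=0$ and $\int\dot y^2=E$. Since $\dot y_0(s)=\int_s^{s_1}2u/y_0^2(u)\,du$, Fubini's theorem gives
$$2\int sy/y_0^2=\int\dot y_0\dot y\le E,$$
with equality for $y=y_0$. Using $1/y\ge2/y_0-y/y_0^2$, we obtain $\int s/y\ge E/2=\int s/y_0$. Thus $y_0$ is optimal. Rescaling to $[0,1]$ gives
$$\kappa(0)=\tfrac12(E/s_1)^{3/2}=4(a_1/3)^{3/2}.\qquad∎$$

**Proof of Corollary 1.** By (1), $\bar c_\nu\sim2\log(1/\nu)/\Lambda$. By (6), $c_\nu\sim2\log(1/\nu)/\Lambda_0$. ∎

## B Proofs of Theorem 3 and Proposition 3

The next lemma supplies the examples. It is proved in Appendix D.

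**Lemma 5.** *Let $b,V\in C^1[0,1]$ with $b>0$, $V(0)=0$ and $\dot V>0$. There is an array in $\mathcal E_2$, with independent bounded observations and i.i.d. regressors, for which the first coordinate of $\theta$ is a nonzero multiple of*
$$\{\widetilde W(V(s))+b(s)W(s)\}/s.\tag{9}$$
*Here $\widetilde W$ is a Brownian motion independent of $W$. If $V$ is linear, the array also belongs to $\mathcal E_1$.*

**Proof of Theorem 3(i).** By (3), arrays in $\mathcal E_1$ have $\theta(s)=H(s)'W(s)$ with $W$ of dimension $2k$. Steps 3 and 4 above give the upper bound.

For the lower bound, take $V(s)=vs$ in Lemma 5. Let $v\to0$, and let $b(s)\to s/y_*(s)$ uniformly on $[\epsilon,1]$. By (4), $P_{\mathcal E_1}(c)\ge\mathbb P\{\mathcal T(W/y_*)>c^2\}$. This probability was bounded in Step 2. ∎

**Proof of Theorem 3(ii).** The statements about $\nu$ follow from the displayed bounds and (6).

*Lower bound.* Put
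$$m=\lceil\sqrt{c/\log c}\,\rceil,\qquad w=(1-\epsilon)/m,\qquad s_j=\epsilon+jw .$$
Let $V$ be the step function with unit jumps at $s_0,\dots,s_{m-1}$, and let $N=\widetilde W\circ V$. Let $b(s)=w+s-s_j$ on $[s_j,s_{j+1})$ and $b(1)=2w$. On $[\epsilon,1]$, both $V$ and $b$ are bounded limits, almost everywhere and at $s=1$, of functions allowed in Lemma 5. By (4), it suffices to treat $\theta(s)=\{N(s)+b(s)W(s)\}/s$.

Let $\bar\omega=\max\omega(s)/s$ and $\lambda^2=13\bar\omega cw$. Then $\lambda\to\infty$ as $c\to\infty$. Consider the event
$$\sup_{\epsilon\le s\le1}|W(s)-\lambda|\le1/\lambda,\qquad\max_{0\le j<m}|N(s_j)-\lambda(s_j-w)|\le w/\lambda .$$
On it, $|s\theta(s)-\lambda s|\le3w/\lambda$ for all $s\in[\epsilon,1]$. Hence $\sqrt S\le6\bar\omega w/\lambda$, and $\theta(1)\ge\lambda/2$ for large $c$. It follows that
$$\mathcal T(\theta)^{1/2}\ge\lambda^2/(12\bar\omega w)>c .$$

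The condition on $W$ has probability at least
$$\mathbb P\Big\{|W(\epsilon)-\lambda|\le\frac1{2\lambda}\Big\}\ \mathbb P\Big\{\sup_{s\le1}|W(s)|\le\frac1{2\lambda}\Big\}\ge e^{-C\lambda^2}.$$
The condition on $N$ holds if each of its $m$ standard normal jumps is within $w/(m\lambda)$ of its target. The targets are $\lambda(\epsilon-w),\lambda w,\dots,\lambda w$, and their squares sum to at most $2\lambda^2$. So this condition has probability at least $\exp\{-C\lambda^2-Cm\log c\}$.

The two conditions are independent, and both $\lambda^2$ and $m\log c$ are of order $\sqrt{c\log c}$. This proves the lower bound.

*Upper bound.* For an array in $\mathcal E_2$, (3) gives
$$s\theta(s)=N(s)+b(s)'W(s).$$
Here $W$ is $k$-variate and $b$ is continuous. The scalar Gaussian process $N$ is independent of $W$ and has independent increments and a continuous variance function $V$.

Scale $\theta(1)$ to have variance one. Then $e^{-c}\le|\theta(1)|\le c$ except with probability $O(e^{-c})$. In that range, one of $O(c^2)$ fixed numbers $a=\pm(1+1/c)^j$ satisfies $1\le a\theta(1)\le1+1/c$. If also $\mathcal T(\theta)>c^2$, then $\|a\,s\theta(s)-s\|<C/c$, where the norm is taken over $[\epsilon,1]$.

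Multiplying $N$ and $b$ by $a$ preserves their form. It therefore suffices to show, uniformly in $V$ and $b$ and for large $z$, that
$$\mathbb P\{\|N+b'W-s\|<1/z\}\le\exp\{-C^{-1}\sqrt{z\log z}\}.\tag{10}$$

Assume that this probability is positive. Apply Lemma 2 with the direct sum of the Cameron–Martin spaces of $N$ and $W$. The first has norm $\|x_0\|_V^2=\int(dx_0/dV)^2dV$. We obtain $\mu$ and paths $x_0,x$ with
$$\|x_0\|_V^2+\|\dot x\|^2\le\mu/z^2,\qquad\|\delta\|\le1/z,\qquad\text{where }\delta=|x_0+b'x-s| .$$
With $q=\sqrt\mu\,|b|$, this gives $|x_0(s)-s|\le q(s)/z+\delta(s)$ on $[\epsilon,1]$.

The determinant in Lemma 2 is at least the corresponding determinant for $N$ alone, and at least that for $b'W$ alone. We show that one of these two is large. Put
$$m=\lceil\sqrt{z/\log z}\,\rceil,\qquad w=(1-\epsilon)/m,\qquad F=\{s\in[\epsilon,1]:|x_0(s)-s|>w/8\}.$$

*Case 1: $F$ has measure at least $(1-\epsilon)/16$.* The set $\{\delta>w/16\}$ has measure at most $256/(zw)^2$, which tends to zero. Hence $q\ge zw/16$ on a set of measure at least $(1-\epsilon)/32$. Apply Lemma 1(iii), and then Lemma 1(i) to $\min\{q,zw/16\}$. The logarithm of the determinant is at least
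$$(1-\epsilon)zw/512-C\log z\ge C^{-1}\sqrt{z\log z}.$$

*Case 2: $F$ has measure less than $(1-\epsilon)/16$.* Divide $[\epsilon,1]$ into $m$ cells of length $w$. At least $m/2$ cells meet $F$ in a set of measure less than $w/8$. In each of them, choose points $u_j,u_j'\notin F$ in the second and the seventh eighth of the cell, respectively. Then $x_0(u_j')-x_0(u_j)\ge w/4$.

With $v_j=V(u_j')-V(u_j)$, the Cauchy–Schwarz inequality gives
$$\sum_j\frac{w^2}{16v_j}\le\|x_0\|_V^2\le\frac\mu{z^2}.$$
So at least $m/4$ of these cells satisfy $\mu v_j\ge mz^2w^2/64$.

For those cells, define $g_j(s)=v_j^{-1/2}\int_0^s1_{[u_j,u_j']}\,dV$. These paths are orthonormal for $\|\cdot\|_V$. A combination $g=\sum_j\gamma_jg_j$ is constant on the first and on the last eighth of cell $j$, and the two values differ by $\gamma_j\sqrt{v_j}$. Thus, for large $z$,
$$\mu\int_\epsilon^1g^2\ge\frac w{16}\sum_j\mu v_j\gamma_j^2\ge\frac{(1-\epsilon)^3z^2}{1024\,m^2}\sum_j\gamma_j^2\ge z\|g\|_V^2 .$$
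By the min–max principle, $\mu\mathsf A^*\mathsf A$ has at least $m/4$ eigenvalues of size at least $z$. The logarithm of the determinant is at least $(m/4)\log z\ge\frac14\sqrt{z\log z}$.

In both cases, (10) follows. ∎

**Proof of Proposition 3.** Start from one of the independent arrays specified below. Split its first $\lfloor n\epsilon\rfloor$ observations into blocks of length $h$, and replace each observation by the first one in its block. For fixed $h$, the assumptions continue to hold. The functions $D$, $D_*$ and $K$ are unchanged, while the variance of the scores on $[0,\epsilon]$ is multiplied by $h$.

For QR, use $(X_t,e_t)$ from Step 2, with $\sigma=1$ on $[0,\epsilon]$ and $\sigma=h$ afterwards. The first coordinate of $\theta$ is proportional to
$$\frac{\sqrt h\,W(\epsilon)+W(s)-W(\epsilon)}{1+(s-\epsilon)/(h\epsilon)} .$$
For ES, use Lemma 5 with $b(s)=s$ on $[\epsilon,1]$ and $V(s)=s/h$.

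In both cases, the first coordinate is proportional to $\sqrt h\,W(\epsilon)+O_{\mathbb P}(1)$, uniformly on $[\epsilon,1]$, as $h\to\infty$. Hence $\mathcal T(\theta)\to\infty$ in probability. ∎

## C Proof of Proposition 4

**(i)** The volatility $\sigma_\eta$ corresponds to $y_\eta(s)=s+\eta s(1-s)$. In Lemma 3,
$$q_\eta(s)=\frac{(1+\eta^2/3)^{1/2}\,\omega(s)}{s\{1+\eta(1-s)\}},$$
and the lower bound equals $\nu$ at $\eta=0$. At that point, the derivative of $\|q_\eta B\|$ is
$$-\|q_0B\|^{-1}\int(1-s)q_0^2B^2,$$
which is negative almost surely. The difference quotients are bounded by $C\|q_0B\|$, and the prefactor in Lemma 3 is $1+O(\eta^2)$. Conditioning on $B$ and using dominated convergence, we see that the lower bound has a positive derivative at zero.

**(ii)** Write $\theta=b'W$, with $W$ multivariate and $b=0$ on $[0,\epsilon)$. Then $\mathcal T(\theta)>c^2$ if and only if
$$z^{-2}\theta(1)^2-\int_0^1s^2[\theta(s)-\theta(1)]^2\,ds>0 .$$
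On the Cameron–Martin space, this quadratic form has at most one positive eigenvalue. If it has none, the probability is zero. Otherwise, call the eigenvalue $1/\mu$ and scale its eigenvector $x$ so that $b(1)'x(1)=1$. Then
$$\|\dot x\|^2/\mu+\int_0^1s^2(b'x-1)^2\,ds=z^{-2}.\tag{11}$$

On paths $g$ with $g(1)=0$, the form equals $-\int s^2(b'g)^2$. By the min–max principle, the moduli of its negative eigenvalues dominate the eigenvalues of the covariance operator of $sb'B$. So (5) and Lemma 1(iii) give, with $q(s)=\sqrt\mu\,s|b(s)|$,
$$\mathbb P\{\mathcal T(\theta)>c^2\}\le\mathbb P\{Z^2>\mu\|sb'B\|^2\}\le\frac2\pi\int_0^{\pi/2}\Delta(q/\sin\vartheta)^{-1/2}\,d\vartheta.\tag{12}$$

Let $\delta(s)=s\min\{1,|b'x-1|\}$ and $\varrho=z\|\delta\|<1$. By (11), $|x(s)|\le\{s\mu(1-\varrho^2)\}^{1/2}/z$. Since $s|b||x|\ge s-\delta$,
$$q(s)\ge z(1-\varrho^2)^{-1/2}\sqrt s\,\{1-\delta(s)/s\}.$$

Direct integration gives $e_1(\sqrt s)=1/12$ and $e_2(\sqrt s)=1/504$. Normalize the integrand of $e_j(\sqrt s)$ to a probability density, and write the sum of its marginal densities as $s\,p_j(s)$. Then
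$$p_1(s)=12s(1-s),\qquad p_2(s)=42s(1-s)(1-s-s^2+2s^3),$$
with $\|p_1\|^2=24/5<5$ and $\|p_2\|^2=1092/55<20$.

Now use Jensen's inequality, the bound $\prod(1-t_i)\ge1-\sum t_i$ for $t_i\in[0,1]$, and the Cauchy–Schwarz inequality. They yield
$$e_j(q)\ge\frac{z^{2j}\,e_j(\sqrt s)}{(1-\varrho^2)^j}\Big(1-\frac{\varrho\|p_j\|}z\Big)^2,\qquad j=1,2 .$$
For $t\in[0,1]$,
$$\frac{(1-t\varrho)^2}{1-\varrho^2}\ge1-t^2,\qquad\frac{1-t\varrho}{1-\varrho^2}\ge\frac{1+\sqrt{1-t^2}}2 .$$
With $\gamma=(z^2-5)/24$, it follows that
$$e_1(q)\ge2\gamma,\qquad\sqrt{e_2(q)}\ge\frac{z^2+z\sqrt{z^2-20}}{2\sqrt{504}}\ge\gamma .$$
The last inequality holds at $z^2=30$, and its left-hand side grows faster in $z^2$ than $\gamma$ does.

Hence $\Delta(q/\sin\vartheta)\ge(1+\gamma/\sin^2\vartheta)^2$. The right-hand side of (12) is then at most $1-\sqrt{\gamma/(1+\gamma)}$, as claimed.

**(iii)** Let $P_0(c)=\mathbb P\{Z^2>c^2\|B\|^2\}$. To three decimals, $P_0$ takes the values $0.2$, $0.1$ and $0.05$ at $c=3.875$, $5.323$ and $6.747$ (Abadir and Paruolo, 1997). These values can also be checked from (5), since $\Delta(q)=\sinh(q)/q$ for constant $q$.

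Trimming increases the critical value, so $c_{0.05}\ge6.74$. For $\epsilon\le0.1$, this gives $z^2>44.7$, and (ii) gives a bound below $0.22$.

For the lower bound, let $\epsilon\to0$ and $\eta\to1$ in Lemma 3. The bound tends to $\sqrt{3/4}\ \mathbb P\{Z^2>\|qB\|^2\}$, where $q(s)=\sqrt{4/3}\,c/(2-s)$ and $P_0(c)=0.05$.

If $q^2(s)=\lambda/(2-s)^2$, the equation $\ddot\phi=q^2\phi$ is of Euler type. Its solution gives
$$\Delta(q)=\frac{\sqrt2\,\sinh(u\log2)}u,\qquad u=\sqrt{\lambda+1/4}.$$
Since $(4c^2/3+1/4)^{1/2}\log2<5.42$, we have $\Delta(q/\sin\vartheta)\le\sqrt2\,(\log2)\,\Delta(5.42/\sin\vartheta)$. By (5), the limit is at least
$$\big(\tfrac43\sqrt2\log2\big)^{-1/2}P_0(5.42)>0.874\,P_0(5.42).$$
The function $P_0$ is a mixture of normal tail functions and hence convex. Extrapolating linearly from $3.875$ and $5.323$ gives $P_0(5.42)>0.093$. The limit therefore exceeds $0.081$. ∎

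## D Proofs of Lemmas 1–5

**Proof of Lemma 1.** On $[\epsilon,1]$, the function $p=\dot\phi/\phi$ is positive and solves $\dot p+p^2=q^2$. Moreover, $p(\epsilon)=1/\epsilon$ and $\phi(\epsilon)=\epsilon$.

(i) The function $\sup q+1/s$ is a supersolution, so $p(1)\le1+\sup q$. Also,
$$\frac d{ds}\log(\phi\dot\phi)=p+\frac{q^2}p\ge2q .$$
Hence $\phi(1)^2p(1)\ge\epsilon\exp(2\int q)$, which gives the claim.

(ii) Since $\dot q\ge-\lambda q$, the function $q+\lambda+1/s$ is a supersolution. Thus $\log\phi(1)=\log\epsilon+\int_\epsilon^1p\le\lambda+\int q$.

(iii) The inequality of Oppenheim (1930) states that $\det(P\circ Q)\ge\det(P)\prod_iQ_{ii}$ for positive semidefinite $P$ and $Q$, where $\circ$ is the entrywise product. Apply it to each term of the Fredholm series of $\Gamma$, with $Q_{ij}=b(u_i)'b(u_j)$ and $P_{ij}=\min(u_i,u_j)-u_iu_j$. This proves the claim for $b'B$. The covariance operator of $b'W$ dominates that of $b'B$. ∎

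**Proof of Lemma 2.** Let
$$u(\mu)=\min_x\big\{\|x\|_{\mathsf H}^2/\mu+\|\mathsf Ax-f\|^2\big\}=\langle f,(I+\mu\mathsf A\mathsf A^*)^{-1}f\rangle .$$
This function is continuous and decreases to the squared distance of $f$ from the range of $\mathsf A$. That limit is below $z^{-2}$, because $G$ lies in the closure of the range.

Let $\mu$ be the smallest number in $[1,\infty)$ with $u(\mu)\le z^{-2}$, and let $x$ be the corresponding minimizer. Then $\mu\{z^{-2}-u(\mu)\}\le1$. Markov's inequality gives
$$\mathbb P\{\|G-f\|<1/z\}\le e^{\mu/(2z^2)}\,\mathbb Ee^{-\mu\|G-f\|^2/2}=e^{\mu\{z^{-2}-u(\mu)\}/2}\det(I+\mu\mathsf A^*\mathsf A)^{-1/2}.$$
The exponential factor is at most $e^{1/2}<2$. ∎

**Proof of Lemma 3.** For $\theta=W/y$,
$$\theta(s)-\theta(1)=\frac{B(s)+\{s-y(s)\}W(1)}{y(s)} .$$
The path $g(s)=s-y(s)$ vanishes at $0$ and $1$, and $\|\dot g\|^2=\|\dot y\|^2-1$. For a symmetric set $F$, the Cameron–Martin formula and Jensen's inequality give the classical shift inequality
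$$\mathbb P\{B+ug\in F\}\ge e^{-u^2\|\dot g\|^2/2}\,\mathbb P\{B\in F\}.$$
Conditioning on $W(1)=u$, we obtain
$$\mathbb P\{\mathcal T(\theta)>c^2\}\ge\int\frac{e^{-u^2\|\dot y\|^2/2}}{\sqrt{2\pi}}\ \mathbb P\{c\|\omega B/y\|<|u|\}\,du .$$
A change of variables gives the first claim.

Restricting (5) to $\cot^2\vartheta\le1/c$ shows that $\mathbb P\{Z^2>x\}\ge(2\sqrt c)^{-1}e^{-(1+1/c)x/2}$ for $c\ge1$. Hence
$$\mathbb P\{Z^2>c^2\|qB\|^2\}\ge(2\sqrt c)^{-1}\Delta\big((c+1)q\big)^{-1/2}.$$
Lemma 1(ii) gives the second claim. ∎

**Proof of Lemma 4.** (i) Positivity follows from $y\le\|\dot y\|$. The set $\{y\in\mathcal Y:\|\dot y\|\le1\}$ is compact in the uniform norm, and $\int_\epsilon^1\omega/y$ is lower semicontinuous on it. So a minimizer exists, and it has $\|\dot y_*\|=1$.

By rearrangement, as in the proof of Theorem 2, we may take it concave and nondecreasing. It is linear on $[0,\epsilon]$, since otherwise its norm could be reduced without changing the integral. It is therefore Lipschitz, and $y_*(\epsilon)>0$.

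(ii) The function $t\mapsto\|\dot y_*+t\dot y\|\int_\epsilon^1\omega/(y_*+ty)$ is minimized over $t\ge0$ at zero. Differentiating there gives
$$\int_\epsilon^1\frac{\omega y}{y_*^2}\le\Lambda\langle\dot y_*,\dot y\rangle\le\frac\Lambda z .$$
On $[\epsilon,1]$, put
$$g=\Big(\frac2{y_*}-\frac{zy}{y_*^2}\Big)_+,\qquad\tilde q=z(\omega-\delta)_+\,g .$$
Then $zyg\le1$ and $\tilde q\le C_0z$. Under either alternative in the hypothesis, it follows that $\tilde q\le q$. Moreover,
$$\int\tilde q\ge z\int_\epsilon^1\omega\Big(\frac2{y_*}-\frac{zy}{y_*^2}\Big)-\frac{2z\|\delta\|}{y_*(\epsilon)}\ge\Lambda z-C .$$
Now apply Lemma 1(i) to $\tilde q$ and use $\Delta(q)\ge\Delta(\tilde q)$. ∎

**Proof of Lemma 5.** Replacing $(b,V)$ by $(\lambda b,\lambda^2V)$ only rescales (9) in law. So assume $2\le b\le\bar x-1$ for some $\bar x$.

Let $X_t=x_tU_t$, where $x_t$ is uniform on $\{1,\bar x\}$ and $U_t$ is uniform on the coordinate vectors of $\mathbb R^k$, all independent. Choose $\gamma>\sup|\dot b|$ and put $g(s)=e^{\gamma s}-1$. Since $g/\dot g\le1/\gamma$, the ratio $(\dot bg+b\dot g)/\dot g$ lies in $(1,\bar x)$. Hence there are positive continuous functions $f(\cdot,1)$ and $f(\cdot,\bar x)$ with
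$$\mathbb E[f(s,x_t)x_t^2]=\dot g(s),\qquad\mathbb E[f(s,x_t)x_t^3]=\dot b(s)g(s)+b(s)\dot g(s).$$

Given the regressors, let the $Y_t$ be independent with the following law.

- It has constant density $f(t/n,x_t)$ on $[-d_0,d_0]$.
- An atom at $-1$ makes the probability of $\{Y_t\le0\}$ equal to $\tau$.
- The remaining mass lies at $1/2$ and at one larger point. This point and the split of the mass are chosen so that, given $Y_t>0$, the mean is $x_t$ and the variance is $\tau\dot V(t/n)$.

Since $\dot V$ is bounded and bounded away from zero, this is possible with bounded support when $d_0$ is small.

The model holds with $\alpha_0=0$ and $\beta_0=(1,\dots,1)'$. With $\zeta=\tau(1-\tau)\mathbb E[x_t^2]/k$, we have
$$J(s)=\zeta sI,\qquad J_*(s)=\zeta V(s)I,\qquad J_\times(s)=0,$$
$$D(s)=g(s)I/k,\qquad K(s)=b(s)D(s),\qquad D_*(s)=s\,\mathbb E[x_t^2]\,I/k .$$
Inserting these in (3) gives (9). ∎

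## E Proofs of Propositions 1–2

The argument adapts the convexity and bracketing proof of HS. Constants may now depend on the array.

Let $M_n(s)$ and $M_{*n}(s)$ be the partial sums of $n^{-1/2}\psi(\varepsilon_t)X_t$ and $n^{-1/2}1_{\{\varepsilon_t>0\}}\xi_tX_t$ over $t\le ns$. We use the following consequence of de Jong and Davidson (2000, Section 3). Suppose a centered, $L_r$-bounded array is $\alpha$-mixing of size $-r/(r-2)$, and the variance of its normalized partial sums converges for every $s$. Then the partial sum process converges weakly to a continuous Gaussian process with independent increments. Thus $M_n$ converges to $M$, and under Assumption 3\*, $(M_n,M_{*n})$ converges to $(M,M_*)$.

*A local law of large numbers.* Let $j=1$ for Proposition 1 and $j=2$ for Proposition 2. Fix $R>0$ and measurable functions $g$ and $l\le u$ with $|g(x)|\le C|x|^j$ and $|l(x)|,|u(x)|\le R|x|$. Put
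$$\zeta_t=g(X_t)1_{\{l(X_t)<\sqrt n\varepsilon_t\le u(X_t)\}} .$$
Use Assumption 1 on $\{R|X_t|\le d_0\sqrt n\}$, and the bound on $\mathbb E|X_t|^{j+2}$ on its complement. This gives, uniformly in $t$,
$$\mathbb E\zeta_t=n^{-1/2}\,\mathbb E[g(X_t)\{u(X_t)-l(X_t)\}f_t(0)]+O(1/n).$$

Also $\max_t\mathbb P\{\zeta_t\ne0\}\to0$. Since $\mathbb E|X_t|^{(j+1)r}$ is bounded, Hölder's inequality yields $\max_t\mathbb E|\zeta_t|^r\to0$. By Davydov's covariance inequality and Assumption 2, the variance of $n^{-1/2}\sum\zeta_t$ over any range of $t$ tends to zero. Consequently, for fixed $(v,s)$,
$$\frac1{\sqrt n}\sum_{t\le ns}g(X_t)\big[1_{\{\sqrt n\varepsilon_t\le X_t'v\}}-1_{\{\varepsilon_t\le0\}}\big]=\frac1n\sum_{t\le ns}\mathbb E[g(X_t)f_t(0)X_t']\,v+o_{\mathbb P}(1).\tag{13}$$

This holds uniformly over $s\in[0,1]$ and $|v|\le R$. To see this, take a finite grid of mesh $\eta$. Moving $v$ to a grid point $v_0$ changes the left-hand side by at most a sum of the above type, with $|g|$ in place of $g$ and endpoints $x'v_0\pm\eta|x|$. Moving $s$ changes it by at most such a sum over $\eta n+1$ indices, with endpoints $\pm(R+1)|x|$. These finitely many sums are at most $C\eta+o_{\mathbb P}(1)$. The main term on the right-hand side changes by at most $C\eta+o(1)$. Now let $\eta\to0$.

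**Proof of Proposition 1.** The identity of Knight (1998) reads
$$\rho_\tau(e-w)-\rho_\tau(e)=-w\psi(e)+w\int_0^1\big[1_{\{e\le\lambda w\}}-1_{\{e\le0\}}\big]\,d\lambda .$$
Together with (13), it gives
$$\sum_{t\le ns}\big[\rho_\tau(\varepsilon_t-X_t'v/\sqrt n)-\rho_\tau(\varepsilon_t)\big]=-v'M_n(s)+\tfrac12v'D(s)v+o_{\mathbb P}(1),$$
uniformly in $s$ and in bounded $v$.

The left-hand side is convex in $v$. The quadratic on the right is uniformly strongly convex for $s\ge\epsilon$, because $D(s)\ge D(\epsilon)$. Its minimizer $D(s)^{-1}M_n(s)$ is bounded in probability, uniformly in $s\ge\epsilon$.

As in Pollard (1991), compare the values of the left-hand side at this minimizer and on a sphere of small fixed radius around it. With probability tending to one, the values on the sphere are larger for all $s\ge\epsilon$. By convexity, $v_n(s)=\sqrt n\,[\hat\alpha(s)-\alpha_0]$ then lies inside the sphere. Hence
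$$\sup_{\epsilon\le s\le1}|v_n(s)-D(s)^{-1}M_n(s)|=o_{\mathbb P}(1).\qquad∎$$

**Proof of Proposition 2.** With $I_t(s)=1_{\{\sqrt n\varepsilon_t>X_t'v_n(s)\}}$, the normal equations are
$$\Big\{\frac1n\sum_{t\le ns}I_t(s)X_tX_t'\Big\}\sqrt n\,[\hat\beta(s)-\beta_0]=\frac1{\sqrt n}\sum_{t\le ns}I_t(s)\xi_tX_t .$$
We may work on the event $\sup_{s\ge\epsilon}|v_n(s)|\le R$, for $R$ large.

By (13), replacing $I_t(s)$ by $1_{\{\varepsilon_t>0\}}$ changes the matrix in braces by $o_{\mathbb P}(1)$. The resulting matrix converges in probability to $(1-\tau)D_*(s)$ by Davydov's inequality. The convergence is uniform by monotonicity in $s$.

On the right-hand side, subtract $M_{*n}(s)$ and write $\xi_t=\varepsilon_t-X_t'(\beta_0-\alpha_0)$. The contribution of $\varepsilon_t$ is at most
$$\frac Rn\sum_{t\le n}|X_t|^2\,1_{\{\sqrt n|\varepsilon_t|\le R|X_t|\}}=o_{\mathbb P}(1).$$
By (13), the remaining contribution is $K(s)v_n(s)+o_{\mathbb P}(1)$, uniformly in $s$. Substituting the expansion of $v_n(s)$ proves (3). ∎
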